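# Matching on a Learned Propensity Score Is Unstable to the Deletion of a Single Record

Claude

*Autonomous unpublished manuscript*

## Abstract

In propensity score matching the score is fitted to the data, so removing a record changes the score and the matches must be recomputed. We show that this moves the estimated treatment effect by an amount of the order of its standard error, however large the sample, and even if the record is a control that was never matched. For nearest-neighbor, greedy and optimal matching on a correctly specified logistic score, we derive the joint limit of the estimates obtained after finitely many deletions. It is a common Gaussian term plus a stationary Gaussian field, read at a point that each deletion displaces by a non-vanishing amount. Consequently, $O_p(1)$ deletions move the estimate by any prescribed number of standard errors in either direction. We then prove that every outcome-blind algorithm with score gaps of nearest-neighbor order and non-extreme weights is unstable to boundedly many deletions. Sample splitting does not remove the instability, but matching also on a correctly specified prognostic score does.

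## 1 Introduction

### 1.1 Background

A standard way to analyze an observational study is to fit a logistic regression of treatment on covariates, match each treated unit to a control with a similar fitted score, and compare outcomes (Rosenbaum and Rubin, 1983, 1985). The score is attractive because it is one-dimensional. Neighboring scores are about $1/n$ apart, so the matches are very close and their discrepancies cause negligible bias.

One also expects a large study not to depend on any one record. For a smooth estimator with bounded estimating function, deleting $k$ records changes the estimate by $O_p(k/n)$. Moving it by a standard error takes order $\sqrt n$ deletions.

These two properties conflict. Deleting a record changes the logistic coefficients by order $1/n$, which is exactly the spacing of the scores. Units with adjacent scores have different covariates, so their scores move by different amounts, and matches change throughout the sample. This paper determines the effect on the estimate.

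### 1.2 Related Work

Abadie and Imbens (2006, 2012) developed the large-sample theory of matching on fixed variables. Abadie and Imbens (2016) treated an estimated propensity score, and He and Han (2024) let the number of matches diverge. The last two papers round the estimated coefficients to a grid of mesh proportional to $n^{-1/2}$, following Andreou and Werker (2012). Their results describe one analysis of one sample. They cannot describe a deletion, because rounding erases a perturbation of order $1/n$.

That matching is nonsmooth is well known. Abadie and Imbens (2008) showed that the bootstrap fails for it. King and Nielsen (2019) argued that propensity score matching can increase model dependence. A recent preprint (arXiv:2612.14032, Proposition 2) gives a deterministic example in which a coefficient change of order $n^{-1/2}$ alters many matches. Broderick et al. (2020) measure sensitivity to dropping data through a linear approximation, which requires a smooth estimator. We know of no earlier result on the joint law of matching estimates across deletions.

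Our starting point is Zhao and Jin (2026), who match on a $d$-dimensional vector of learned propensity and prognostic scores. They find that bias limits $d$ from above: unadjusted matching supports root-$n$ inference for $d\in\{2,3\}$ and can fail at $d=4$. Jin (2026) finds the same boundary for optimal pair matching on covariates. The analysis of Zhao and Jin conditions on the learned score, and their discussion asks how to account for re-estimating it and matching again.

This suggests two questions:

1. **How much does the estimate change when the score is refitted to almost the same data?** A limit theorem for a single analysis does not answer this.
2. **Is the answer determined by the algorithm or by the score?** In the second case there may also be a lower limit on the useful matching dimension.

### 1.3 Our Contributions

1. **The limit of the estimator under deletions.** For three standard algorithms, Theorem 3.1 separates the estimator into a stable term and a matching noise. Each deletion partly redraws the noise, and a bounded number of deletions redraws it almost completely. Hence $O_p(1)$ deletions reach any target on the standard-error scale, and with many covariates one deletion suffices (Corollary 3.2).
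2. **An impossibility theorem for close matching.** Theorem 3.3 proves instability for arbitrary algorithms whose average score gap is $O_p(1/n)$ and whose weights have bounded fourth moments. The algorithm may be randomized, may be nonlocal, and may use all the covariates.
3. **The role of dimension.** The instability persists under sample splitting. It disappears when a linear prognostic score is added as a second coordinate (Proposition 3.4).

Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses their scope. All proofs are in Appendix A.

## 2 Matching on a Refitted Score

### 2.1 Problem Setup and Notation

The records $O_i=(X_i,T_i,Y_i)$, $i\le n$, are i.i.d., with covariates $X_i\in\mathbb R^p$, binary treatment $T_i$ and outcome $Y_i=Y_i(T_i)$. The dimension $p\ge2$ is fixed. Write $e(x)=\mathbb P(T=1\mid X=x)$, $m_t(x)=\mathbb E[Y(t)\mid X=x]$ and $\sigma_0^2(x)=\operatorname{Var}\{Y(0)\mid X=x\}$. Let $\pi_1=\mathbb P(T=1)$ and $n_1=\sum_iT_i$. The target is $\tau=\mathbb E[Y(1)-Y(0)\mid T=1]$.

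We assume $e(x)=\operatorname{expit}(\alpha_0+\beta_0^\top x)$. The true score is $S=\beta_0^\top X$, its density is $f_S$, and the treatment odds are $r(s)=\exp(\alpha_0+s)$. Set $\mu(s)=\mathbb E[m_0(X)\mid S=s]$. The maximum likelihood slope $\hat\beta$ has influence function

$$\psi(O)=\{T-e(X)\}\,\Sigma^{-1}(X-\bar x),$$

where $\bar x=\mathbb E[e(1-e)X]/\mathbb E[e(1-e)]$ and $\Sigma=\mathbb E[e(1-e)(X-\bar x)(X-\bar x)^\top]$.

We write $|\cdot|$ for the Euclidean norm, $u^\perp$ for the component of $u$ orthogonal to $\beta_0$, $[k]=\{1,\dots,k\}$, and $\rightsquigarrow$ for convergence in distribution.

### 2.2 Matching Estimators

A *matching* is a nonnegative matrix $(P_{ij})$, indexed by treated $i$ and control $j$, with unit row sums. Control $j$ has weight $w_j=\sum_iP_{ij}$, and the estimate is

$$\frac1{n_1}\sum_{i:T_i=1}\Big(Y_i-\sum_jP_{ij}Y_j\Big).$$

Write $\hat\tau(\beta)$ for this estimate when one of the following rules is applied to the scores $\beta^\top X_i$.

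- **Nearest-neighbor matching** gives weight $1/M$ to each of the $M$ closest controls, with replacement and with $M$ fixed.
- **Greedy matching** takes treated units in decreasing order of score and gives each its closest unused control.
- **Optimal matching** pairs treated units with distinct controls so as to minimize the sum of squared score gaps.

Ties are broken by a fixed infinitesimal perturbation of the scores. If there are too few controls, no matches are made.

The usual estimator is $\hat\tau=\hat\tau(\hat\beta)$. For $A\subset[n]$, let $\hat\beta_{-A}$ and $\hat\tau_{-A}$ be the slope and the estimate obtained by deleting the records in $A$, refitting, and matching again.

### 2.3 Assumptions

**Assumption 2.1** (Treatment)**.** $T\perp\!\!\!\perp\{Y(0),Y(1)\}\mid X$, and the logistic model holds with $\beta_0\ne0$. For greedy and optimal matching, $\sup_xe(x)<1/2$.

**Assumption 2.2** (Covariates)**.** $X$ is supported on a compact convex set $\mathcal X$ with nonempty interior, on which it has a positive continuous density.

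**Assumption 2.3** (Outcomes)**.** (a) The functions $m_0,m_1,\sigma_0^2$ are continuous, $\sigma_0^2>0$, and $\mathbb E[Y(t)^4\mid X]$ is bounded. (b) There is a constant $K$ such that, for $\beta$ near $\beta_0$, the function $s\mapsto\mathbb E[m_0(X)\mid\beta^\top X=s]$ is uniformly within $K|\beta-\beta_0|$ of a $K$-Lipschitz function $\mu_\beta$.

These conditions are favorable to matching. The bound $e<1/2$ rules out the inconsistency found by Sävje (2022). Assumption 2.3(b) is a weak form of the Lipschitz condition used by Abadie and Imbens (2016) and He and Han (2024).

## 3 Theoretical Results

### 3.1 Main Results

Define

$$\varphi(O)=T\{Y-\mu(S)-\tau\}-(1-T)\,r(S)\{Y-\mu(S)\},\qquad \gamma=\mathbb E[e(X)\{m_0(X)-\mu(S)\}X],$$

and $V=\pi_1^{-2}\,\mathbb E(\varphi-\gamma^\top\psi)^2$. Put $\nu=(r+r^2/2)/M$ for nearest-neighbor matching and $\nu=r(1-r)$ for the other two rules.

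**Theorem 3.1** (Joint limit under deletions)**.** *Suppose Assumptions 2.1–2.3 hold, and use one of the three rules. There is a centered stationary Gaussian field $G$ on $\mathbb R^p$, with continuous covariance $C(u)=\mathbb E[G(0)G(u)]$, for which the following statements hold. In them $Z\sim N(0,V)$, and $Z$, $G$ and $(O_i)$ are independent.*

*(a) **Decorrelation.** The covariance $C(u)$ depends only on $u^\perp$, and*

$$C(0)=\pi_1^{-2}\,\mathbb E\big[(1-T)\,\nu(S)\{Y-\mu(S)\}^2\big]>0.$$

*Moreover, $C(u)<C(0)$ whenever $u^\perp\neq0$, and $C(u)\to0$ as $|u^\perp|\to\infty$.*

*(b) **Perturbing the slope.** In the sense of finite-dimensional distributions in $u$,*

$$\sqrt n\,\{\hat\tau(\hat\beta+u/n)-\tau\}\rightsquigarrow Z+G(u).$$

*(c) **Deleting records.** For every fixed $N$, jointly over $A\subset[N]$,*

$$\sqrt n\,(\hat\tau_{-A}-\tau)\rightsquigarrow Z+G\Big(-\sum_{i\in A}\psi(O_i)\Big).\tag{3.1}$$

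A single analysis has asymptotic variance $V+C(0)$. The term $V$ is the same for all three rules. The term $C(0)$ is the familiar efficiency loss from using few matches. The theorem shows that the whole of this loss is a noise that boundedly many records can redraw. For a smooth estimator, the right side of (3.1) would not depend on $A$.

**Corollary 3.2** (Fragility)**.** *Under the conditions of Theorem 3.1, let $J\subset\mathbb R$ be any nonempty open interval.*

*(a) **One deletion.** $\sqrt n(\hat\tau_{-\{1\}}-\hat\tau)$ converges to a law with no atom at zero. The jackknife standard error of $\hat\tau$ is bounded away from zero in probability.*

*(b) **Any target.** If records are deleted one at a time in index order, then*

$$\min\{k:\sqrt n(\hat\tau_{-[k]}-\tau)\in J\}=O_p(1).$$

*(c) **Chosen deletions.** For every $\varepsilon\in(0,1)$ and either sign,*

$$\lim_{k\to\infty}\liminf_{n\to\infty}\mathbb P\Big(\max_{|A|\le k}\pm\sqrt n(\hat\tau_{-A}-\tau)>(1-\varepsilon)\sqrt{2(p-1)\,C(0)\log k}\Big)=1.$$

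*(d) **Many covariates.** Add to the logistic regression $q$ independent $\mathrm{Unif}[-1,1]$ covariates that are independent of all other variables. Then*

$$\lim_{q\to\infty}\liminf_{n\to\infty}\mathbb P\big(\sqrt n(\hat\tau_{-\{i\}}-\tau)\in J\text{ for some }i\big)=1.$$

*(e) **Averaging.** As $n\to\infty$ and then $L\to\infty$, $\ \sqrt n\,(L^{-1}\sum_{k=1}^L\hat\tau_{-[k]}-\tau)\rightsquigarrow N(0,V)$.*

By exchangeability, (a) says that all but an arbitrarily small fraction of the records move the estimate by order $n^{-1/2}$. This includes unmatched controls, whose outcomes never enter $\hat\tau$. When $\tau=0$, part (b) says that a bounded number of exclusions produces a significant effect of either sign, at any fixed level.

The constants need not be small. Suppose that treatment is rare, $M=1$, the effect and the outcome variance are constant, and $m_0$ is a function of $S$. Then $C(0)\approx V$, and a complete redraw changes the estimate by about one standard error in root mean square.

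The three rules make no attempt to be stable. One might hope for an algorithm that matches equally closely but keeps nearly the same controls when the score changes. No such algorithm exists.

**Theorem 3.3** (Every close matching is unstable)**.** *Suppose Assumptions 2.1, 2.2 and 2.3(a) hold, without the restriction $e<1/2$. Consider any algorithm that computes a matching from the covariates, the treatments, and possibly auxiliary randomness independent of the data. Suppose that*

$$\sum_{i,j}P_{ij}\,|\hat\beta^\top(X_i-X_j)|=O_p(1),\qquad \frac1n\sum_jw_j^4=O_p(1).\tag{3.2}$$

*Let $\hat\tau_{-A}$ be its estimate on the sample without $A$. Then for every $a>0$,*

$$\lim_{k\to\infty}\liminf_{n\to\infty}\mathbb P\Big(\max_{j\le k}\sqrt n\,|\hat\tau_{-[j]}-\hat\tau|>a\Big)=1.$$

The first condition in (3.2) says that the average gap has the order of the spacing between scores. The second is automatic without replacement. The three rules satisfy both. The theorem also allows variable ratios, fractional matches, and any secondary criterion such as covariate distance. Its proof shows that no single weight vector can balance many nearby scores at resolution $1/n$.

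### 3.2 Dimension and Practical Implications

Now let the scores be learned on an independent training sample of size $n$, as in one fold of the procedure of Zhao and Jin (2026). For a $p\times d$ matrix $\Theta$, let $\hat\tau(\Theta)$ be the $M$-nearest-neighbor estimator based on $\Theta^\top X$, with Euclidean distance and ties broken by index.

**Proposition 3.4** (One score versus several)**.** *Suppose Assumptions 2.1–2.3 hold.*

*(a) **One score.** If $\hat\beta$ is fitted on the training sample and records are deleted from that sample only, then (3.1) holds with the same field $G$ and a possibly different variance for $Z$.*

*(b) **Two or more scores.** Let $d\ge2$, let $Y$ be bounded, and let $m_0$ be affine. Suppose the training sample gives $\hat\Theta=\Theta_0+O_p(n^{-1/2})$, where $\Theta_0$ has rank $d$ and its column span contains the slope of $m_0$. If $\delta_n=o(n^{-1/2}/\log^2n)$, then*

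$$\sup_{|\Theta-\hat\Theta|\le\delta_n}|\hat\tau(\Theta)-\hat\tau(\hat\Theta)|=o_p(n^{-1/2}).$$

For example, take a logistic propensity score and a least-squares prognostic score with linearly independent slopes. Deleting any $k=o(n)$ training records moves their coefficients by $O_p(k/n)$, uniformly over the deleted set. By (b), no set of $o(\sqrt n/\log^2n)$ training records affects the estimate to first order. With the propensity score alone, $O_p(1)$ records do.

The reason is that neighbors in $d$ dimensions are about $n^{-1/d}$ apart. This distance causes the bias found by Zhao and Jin at $d=4$, and for $d\ge2$ it also protects the matches from perturbations of order $1/n$. For unadjusted matching with few neighbors, $d=2$ and $d=3$ avoid both problems. An analyst who keeps a single score can instead average over refits, as in Corollary 3.2(e).

## 4 Discussion

The results do not invalidate a confidence interval from one fully prespecified analysis, and they do not overturn an effect that is large compared with $n^{-1/2}$. They show that two correct analyses of almost identical data can differ on the scale of the reported uncertainty. An exclusion decision involving a handful of records acts like a new random draw, even in a very large study.

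We have treated a fixed number of continuous covariates and a logistic score. Discrete covariates and flexible learners are not covered. We have not proved an upper bound matching Corollary 3.2(c), and we report no numerical experiments. It also remains to quantify how stability improves as the total gap in (3.2) is allowed to grow.

## A Proofs

The letters $K$ and $c$ denote positive constants that may change from line to line. We use $\max_i|Y_i|=O_p(n^{1/4})$ throughout. For the bounded differences, Slepian, Sudakov and Gaussian Poincaré inequalities, see Boucheron et al. (2013). For the Mecke formula, see Last and Penrose (2017, Chapter 4).

### A.1 Proof of Theorem 3.1

We first show that the rules are local. We then find the limit at deterministic slopes and transfer it to fitted slopes. A *block* is a nonempty set of units that are consecutive in score order.

**Lemma A.1** (Locality)**.** *Fix any finite list of scores. Let the treatments be independent with probabilities at most $\bar e$, where $\bar e<1$ for nearest-neighbor matching and $\bar e<1/2$ otherwise. For each unit $i$ and integer $b$, there is an event, determined by the sorted treatments, of probability at least $1-K\exp(-c\sqrt b)$, on which the following holds. All matches involving $i$ lie within $b$ ranks of $i$, and they are unchanged if the rule is run on any block containing all units within $b$ ranks of $i$.*

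*Proof.* A side of $i$ with fewer than $b$ units needs no condition. For nearest-neighbor matching, it suffices that the $b$ units on each remaining side include $2M$ controls.

For the other rules, call a block *crowded* if at least half its units are treated. Call a control a *barrier* if it lies in no crowded block. Under either rule, no unmatched control lies between the two members of a pair. A maximal block without unmatched controls is therefore matched internally, so it is crowded. It follows that barriers are unmatched and no pair straddles one.

The units between two barriers are thus matched as if they were the whole sample. For optimal matching this follows from uniqueness, and for greedy matching from induction on the steps. A barrier remains a barrier in every block containing it. So it suffices to find a barrier among the $b$ units on each side of $i$.

Let $\ell=\lfloor\sqrt b\rfloor$. By Hoeffding's inequality, a crowded block longer than $\ell$ meets these $b$ units with probability at most $Kb\exp(-c\ell)$. Choose order $\sqrt b$ of the units, more than $2\ell$ ranks apart. The events that each lies in no crowded block of length at most $\ell$ are independent. Each has probability at least $c$: it suffices that the unit is a control and that controls minus treated, counted outward in each direction, stays nonnegative. These counts are random walks with positive drift. The stated bound follows. ∎

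Put $b_n=\lceil\log^3n\rceil$. Call a sample *local* if these events hold with $b=b_n$ for every $i$ and every $\beta$. Given the covariates, the slopes $\beta$ induce only $O(n^{2p})$ orderings. Hence the sample is local except with probability smaller than every power of $1/n$. In a local sample, uniformly over bounded $\beta$,

$$\sum_{i,j}P_{ij}|\beta^\top(X_i-X_j)|\le Kb_n.\tag{A.1}$$

At a deterministic $\beta$, summing the bound of Lemma A.1 over $b$ shows that this total gap has bounded expectation. It also shows that all moments of $w_j$, given the covariates, are bounded.

Let $\Delta=m_1-m_0$, and let $E\subset\mathbb R$ be an interval or the complement of one. With $\mathbb G_n$ the centered empirical process, define

$$R_E(\beta)=\frac1{\sqrt n}\sum_{i:\,T_i=1,\ \beta^\top X_i\in E}\Big\{Y_i-\Delta(X_i)-\sum_jP_{ij}Y_j\Big\}+\mathbb G_n\big[1\{S\in E\}\,T\{\Delta(X)-\tau\}\big].$$

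Then $\sqrt n\{\hat\tau(\beta)-\tau\}=(n/n_1)R_{\mathbb R}(\beta)$. Let $(h_\infty,Z_E)$ be the Gaussian limit of $\mathbb G_n(\psi,1\{S\in E\}\varphi)$. Define $\gamma_E$ as $\gamma$ with the factor $1\{S\in E\}$ inserted, and write $\hat h=\sqrt n(\hat\beta-\beta_0)$.

**Lemma A.2** (Deterministic slopes)**.** *Let $h_n\to h$ and $u_{nl}\to u_l$ for $l\le L$, and put $\beta_{nl}=\beta_0+h_n/\sqrt n+u_{nl}/n$. Then*

$$\big(\hat h,\ (R_E(\beta_{nl}))_l\big)\rightsquigarrow\big(h_\infty,\ (Z_E-\gamma_E^\top h+G_E(u_l))_l\big),$$

*where $G_E$ is a centered stationary Gaussian field independent of $(h_\infty,Z_E)$. Its covariance $C_E$ is continuous, does not depend on $h$, is additive in $E$, and satisfies $C_E(0)\le K\,\mathbb P(S\in E)$. The function $C=C_{\mathbb R}/\pi_1^2$ satisfies Theorem 3.1(a).*

*Proof.* By Assumption 2.2, the densities of $\beta^\top X$ are uniformly bounded for $\beta$ near $\beta_0$. At every interior score value, both this density and the conditional law of $X$ given $\beta^\top X=s$ are continuous in $(\beta,s)$.

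*Step 1: separating the noise.* Fix $l$ and write $\beta=\beta_{nl}$, $s_i=\beta^\top X_i$ and $\xi_i=Y_i-T_i\Delta(X_i)-\mu_\beta(s_i)$. Given all the pairs $(s_i,T_i)$, the $\xi_i$ are independent with bounded variances. Their conditional means are $O(n^{-1/2})$, by Assumption 2.3(b) and because $e(X_i)$ is within $O(n^{-1/2})$ of a function of $s_i$. So for coefficients $a_i$ determined by the scores and treatments,

$$\mathbb E\Big(n^{-1/2}\sum_ia_i\xi_i\Big)^2\le\frac Kn\sum_i\mathbb Ea_i^2.\tag{A.2}$$

By (A.1), the differences of $\mu_\beta$ within matches contribute $o_p(1)$ to $R_E$. The matches that straddle an endpoint of $E$ contribute $O_p(b_nn^{-1/4})$. Up to $o_p(1)$, the first sum in $R_E(\beta)$ is therefore

$$n^{-1/2}\sum_{s_i\in E}\{T_i-(1-T_i)r(s_i)\}\xi_i\;-\;n^{-1/2}\sum_{s_i\in E}(1-T_i)\{w_i-r(s_i)\}\xi_i.\tag{A.3}$$

The summand of the first term converges in $L^2$ to its value at $\beta_0$. Since $e-(1-e)r(\beta^\top x)=e\,[1-\exp\{(\beta-\beta_0)^\top x\}]$, the mean of that term tends to $-\gamma_E^\top h$. Writing $\Xi_l$ for the second term, including its sign, we get

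$$R_E(\beta_{nl})=\mathbb G_n[1\{S\in E\}\varphi]-\gamma_E^\top h+\Xi_l+o_p(1).$$

*Step 2: reduction to finite range.* Fix a large $B$. Let $g_i$ be the weight of control $i$ when the rule is run on the units with $|s_j-s_i|\le B/n$, truncated at $B$. Lemma A.1 bounds the moments of both $g_i$ and $w_i$. With $b=\lfloor\sqrt B\rfloor$, the two agree on the event of that lemma whenever the window holds $b$ units on each side. Hence

$$\limsup_n\mathbb E[(1-T_i)(w_i-g_i)^2]\le\delta_B^2,$$

where $\delta_B\to0$ as $B\to\infty$, and $\delta_B$ depends only on the rule and the law of $(S,T)$.

Let $\bar g(s)$ be the limiting conditional mean of $g_i$ for a control at score $s$. It is computed in a Poisson process with intensity $f_S(s)$ and treatment odds $r(s)$. For Lipschitz $\chi$, (A.1) gives $\mathbb E[(1-T_i)w_i\chi(s_i)]-\mathbb E[T_i\chi(s_i)]\to0$. Therefore

$$\big|\mathbb E[(1-T)\{\bar g(S)-r(S)\}\chi(S)]\big|\le\delta_B\,\{\mathbb E[(1-T)\chi(S)^2]\}^{1/2}.$$

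By duality, $\mathbb E[(1-T)\{\bar g(S)-r(S)\}^2]\le\delta_B^2$. Put

$$a_i=(1-T_i)\{g_i-\bar g(s_i)\},\qquad \Xi_l^B=-n^{-1/2}\sum_{s_i\in E}a_i\xi_i.$$

Then (A.2) yields

$$\limsup_n\mathbb E(\Xi_l-\Xi_l^B)^2\le K\delta_B^2.\tag{A.4}$$

*Step 3: normal limit for fixed $B$.* Replace the sample size by an independent Poisson variable of mean $n$. In expectation this alters $O(\sqrt n)$ of the bounded coefficients $a_i$. By (A.2), it changes $\Xi_l^B$ by $o(1)$ in $L^2$. The same holds for centered linear statistics, and $\hat h=\mathbb G_n\psi+o_p(1)$.

Let $\beta_n=\beta_0+h_n/\sqrt n$, and cut $\mathcal X$ into slabs on which $\lfloor n\beta_n^\top x\rfloor$ is constant. Since $n(\beta_{nl}-\beta_n)^\top x$ is bounded, the contributions of successive slabs form an $m$-dependent sequence with $m$ fixed. There are $O(n)$ of them, each with fourth moment $O(n^{-2})$. By the central limit theorem for $m$-dependent arrays, it remains to find the limiting means and covariances. For the means,

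$$|\mathbb E\,\Xi_l^B|\le\sqrt n\,\mathbb E\big|\mathbb E(a_i\mid s_i,T_i)\,\mathbb E(\xi_i\mid s_i,T_i)\big|\le K\,\mathbb E\big|\mathbb E(a_i\mid s_i,T_i)\big|\to0.$$

Near an interior score value $s$, use the coordinate $t=n(\beta_n^\top x-s)$. The covariates and treatments converge weakly to those of a Poisson process $\Pi$ of points $z=(t,O)$ with intensity $f\,dt\,Q$. Here $f=f_S(s)$ and $Q$ is the law of $O$ given $S=s$. The $l$th score becomes $t+u_l^\top x$.

The outcomes enter the required covariances only through the continuous functions $m_0,m_1,\sigma_0^2$, and $g_i$ is continuous at almost every configuration. By uniform integrability, each limiting covariance involving some $\Xi_l^B$ is the integral over $s\in E$ of the corresponding covariance per unit length in $\Pi$.

Write $a^u(z,\Pi)$ for the coefficient of a point $z$ added to $\Pi$ when the score is $t+u^\top x$. We use three facts:

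- The shear $t\mapsto t+u^\top x$ preserves the intensity.
- Consequently $\mathbb Ea^u(z,\Pi)=0$ for every $z$.
- The coefficient depends on $z$ only through its score and treatment, while $\mathbb E_Q[\xi\mid T]=0$.

Adding a point $z'$ changes $\sum_za^u\xi$ by an amount with expectation

$$\xi(z')\,\mathbb Ea^u(z',\Pi)+\int\mathbb E\{a^u(z,\Pi+z')-a^u(z,\Pi)\}\,\xi(z)\,f\,dt\,dQ.$$

By the three facts, both terms vanish. The Mecke formula then shows that $\Xi_l^B$ is asymptotically uncorrelated with the linear statistics.

By shear invariance, the covariance per unit length between scores $l$ and $l'$ depends only on $u=u_{l'}-u_l$. With $z$ placed at $t=0$, the Mecke formula gives it as

$$\begin{aligned}C_s^B(u)={}&f\int\mathbb E[a^0(z,\Pi)a^u(z,\Pi)]\,\xi(z)^2\,dQ\\&+f^2\iiint\mathbb E[a^0(z,\Pi+z')a^u(z',\Pi+z)]\,\xi(z)\xi(z')\,dt'\,dQ\,dQ.\end{aligned}\tag{A.5}$$

The last integrand vanishes for large $|t'|$. By dominated convergence, $C_s^B$ is continuous. It depends only on $u^\perp$, because $\beta_0^\top x$ is constant under $Q$.

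*Step 4: decay of the covariance.* Let $\omega_s(u)=\sup_yQ(|u^\top X-y|\le2B)$. The coefficient $a^u(z,\cdot)$ depends only on the strip $N^u(z)$ of points whose score $t+u^\top x$ is within $B$ of that of $z$. Each strip has intensity $2Bf$, and any intersection $N^0(z)\cap N^u(z')$ has intensity at most $2Bf\omega_s(u)$. Removing the points in the intersection makes functionals of the two strips independent. So bounded functionals of them have covariance $O(\omega_s(u))$. This bounds the first term of (A.5).

In the second term, subtract $\mathbb E[a^0(z,\Pi)a^u(z',\Pi)]$ from the expectation. This does not change the integral, since the subtracted quantity depends on $z$ only through its treatment. The difference vanishes unless $z'\in N^0(z)\cup N^u(z)$, a set of intensity at most $4Bf$. If $z'$ lies in only one of these strips, one of the two factors is unaffected by the added point and has mean zero. Both expectations are then $O(\omega_s(u))$. The intersection of the strips has intensity $O(\omega_s(u))$. Therefore

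$$|C_s^B(u)|\le K_B\,f_S(s)\,\omega_s(u).$$

*Step 5: letting $B\to\infty$.* Apply (A.4) with $h_n=0$, in which case $K$ can be taken to depend only on the outcome moments. It shows that $\int_EC_s^B(u)\,ds$ converges, uniformly in $u$, to a limit $C_E(u)$. The joint convergence now follows from (A.4), and the bound on $C_E(0)$ from (A.2). We also obtain

$$|C(u)|\le K\delta_B+K_B\,\mathbb E\,\omega_S(u),\tag{A.6}$$

with constants depending only on the rule, the law of $(S,T)$ and the outcome moments.

Under $Q$, the vector $X^\perp$ has a bounded density on a bounded set of dimension $p-1\ge1$. Hence $\omega_s(u)\to0$, and so $C(u)\to0$, as $|u^\perp|\to\infty$.

At $u=0$ the second term of (A.5) vanishes, and the first involves the variance of $g_i$. Without replacement $g_i\in\{0,1\}$, so this variance tends to $r(1-r)$. For nearest-neighbor matching, a control serves the treated units in an interval whose length is half the sum of $2M$ exponential spacings. Thus $Mw_i$ is conditionally Poisson with mean $r\cdot\mathrm{Gamma}(2M)/2$, and $w_i$ has variance $(r+r^2/2)/M$. This gives the formula for $C(0)$.

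Finally, if $C(u)=C(0)$, stationarity gives $G(ku)=G(0)$ almost surely for all integers $k$. By the decay just proved, $u^\perp=0$. ∎

The slope $\hat\beta$ depends on the same records as the matching, and we cannot round it. Instead we show that it already behaves as if independent noise had been added to it.

We use the following standard fact. Suppose that maps $\Phi_n$ from an open subset of $\mathbb R^p$ to $\mathbb R^p$ converge locally in $C^1$ to a map $\Phi$ whose Jacobian is nonsingular almost everywhere. If $\zeta$ has a density on that set, then

$$\Phi_n(\zeta)\to\Phi(\zeta)\quad\text{in total variation.}\tag{A.7}$$

To see this, approximate the density in $L^1$ by a finite sum of continuous functions supported on small balls where the maps are eventually diffeomorphisms. Then change variables and apply Scheffé's lemma.

The Jacobian determinant of $x\mapsto\psi$ is a nonzero multiple of $1-e(x)\beta_0^\top(x-\bar x)$ when $T=1$, and of $1+\{1-e(x)\}\beta_0^\top(x-\bar x)$ when $T=0$. Each vanishes for at most one value of $\beta_0^\top x$.

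**Lemma A.3** (Smoothing the fitted slope)**.** *Let $I$ be an open interval inside the range of $S$, and let $\mathcal D_I$ consist of the records with $S_i\notin I$. Let $\zeta$ be an independent vector with a continuous, compactly supported density. Then for $\varepsilon>0$,*

$$\limsup_n\,d_{\rm TV}\big\{(\mathcal D_I,\hat h),\,(\mathcal D_I,\hat h+\varepsilon\zeta)\big\}\le K_I\,\varepsilon.$$

*Proof.* Choose a density $\kappa$, with $\sqrt\kappa$ smooth, supported on a small closed ball in the interior of $\mathcal X\cap\{\beta_0^\top x\in I\}$. We can arrange that $D=\int\nabla_x\psi(x,T=1)\,\kappa(x)\,dx$ is invertible. For small $\rho>0$, the law of $(X,T)$ is a mixture in which, with probability $\rho$, $T=1$ and $X\sim\kappa$. Call the units drawn from this component *movable*.

Add $v/\sqrt n$ to the covariates of every movable unit, and let $\hat h^v$ be the resulting value of $\hat h$. For bounded $v$ and large $n$, this leaves $\mathcal D_I$ unchanged. Each shifted density is at squared Hellinger distance at most $K|v|^2/n$ from $\kappa$. So the laws of $(\mathcal D_I,\hat h^v)$ and $(\mathcal D_I,\hat h)$ differ by at most $K|v|$ in total variation.

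Differentiating the likelihood equations shows that $\nabla_v\hat h^v\to\rho D$ in probability, uniformly over bounded $v$. Take $v=\varepsilon(\rho D)^{-1}\zeta$. By (A.7), the conditional law of $\hat h^v-\hat h$ given the data converges in total variation, in probability, to the law of $\varepsilon\zeta$. Combining the two bounds proves the lemma. ∎

**Proof of Theorem 3.1(a) and (b).** Part (a) is contained in Lemma A.2. For (b), let $I'$ be a short closed interval in the interior of the range of $S$, and let $E$ be $I'$ or its complement. Choose $I$ at positive distance from $E$.

With probability tending to one, the sample is local and more than $b_n$ units separate $E$ from a neighborhood of $I$, uniformly over $|\beta-\beta_0|\le n^{-1/3}$. On this event, $R_E(\beta)$ is a fixed function of $(\mathcal D_I,\beta)$: run the rule separately on each side of that neighborhood.

Let $F$ be bounded and continuous, and let $k_\varepsilon$ be the density of $\varepsilon\zeta$. By Lemma A.3, $\mathbb EF\{(R_E(\hat\beta+u_l/n))_l\}$ is within $K\varepsilon+o(1)$ of

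$$\int\mathbb E\Big[F\big\{(R_E(\beta_0+h/\sqrt n+u_l/n))_l\big\}\,k_\varepsilon(h-\hat h)\Big]\,dh.$$

Lemma A.2 gives the limit of the integrand for each $h$. Tightness of $\hat h$ and bounded convergence let us integrate. Letting $\varepsilon\to0$,

$$(R_E(\hat\beta+u_l/n))_l\rightsquigarrow(Z_E-\gamma_E^\top h_\infty+G_E(u_l))_l.$$

Now $R_{\mathbb R}=R_{I'}+R_{\mathbb R\setminus I'}$. As $I'$ shrinks to a point, the limit of the first term tends to zero, and the limit of the second tends to the displayed expression with $E=\mathbb R$. Dividing by $\pi_1$ proves (b). ∎

The same splitting applies to the two sums in (3.2), whose expectations are bounded at deterministic slopes. With Markov's inequality, it shows that the three rules satisfy (3.2).

**Proof of Theorem 3.1(c).** Call records $N+1,\dots,n$ the *base sample*. Let $n'=n-N$, and let $\tilde\beta$ be its fitted slope. Let $F_n(u)$ be $\sqrt{n'}$ times the error of the base-sample estimate at slope $\tilde\beta+u/n'$. By (b), $F_n\rightsquigarrow Z+G$ in finite-dimensional distributions. Also, $F_n$ is independent of $O_1,\dots,O_N$.

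Fix $A$, and put

$$U_n=n'(\hat\beta_{-A}-\tilde\beta),\qquad U=\sum_{i\in[N]\setminus A}\psi(O_i).$$

If both samples are local, adding the records in $[N]\setminus A$ changes the matches of only $O(b_n)$ units, at every slope. Hence $\sqrt n(\hat\tau_{-A}-\tau)=\{1+o_p(1)\}F_n(U_n)+o_p(1)$.

We next replace $U_n$ by $U$. If $A=[N]$, both are zero. Otherwise, expanding and differentiating the likelihood equations shows that $U_n\to U$ in probability, in the $C^1$ norm as a function of the covariates of one added record. By (A.7), the conditional law of $U_n$ given the base sample converges in total variation, in probability, to the law of $U$.

Let $\zeta$ be uniform on the unit ball, and put $\bar F_n(u)=\mathbb E_\zeta\arctan F_n(u+\delta\zeta)$. This function is Lipschitz with constant $K/\delta$, so $\bar F_n(U_n)-\bar F_n(U)\to0$ in probability. By the total variation convergence, for both $W=U$ and $W=U_n$,

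$$\begin{aligned}\limsup_n\mathbb E|\arctan F_n(W)-\bar F_n(W)|&\le\limsup_n\mathbb E|\arctan F_n(U)-\arctan F_n(U+\delta\zeta)|\\&\le\mathbb E|G(\delta\zeta)-G(0)|.\end{aligned}$$

The right side tends to zero with $\delta$, since $C$ is continuous. As $F_n(U)$ is tight, $F_n(U_n)-F_n(U)\to0$ in probability.

This holds for each of the finitely many sets $A$. Conditioning on $O_1,\dots,O_N$ gives the joint limit $Z+G(\sum_{i\in[N]\setminus A}\psi(O_i))$. By stationarity we may subtract $\sum_{i\le N}\psi(O_i)$ from every argument, which gives (3.1). ∎

### A.2 Proof of Corollary 3.2

Write $\psi_i=\psi(O_i)$ and $W_k=-\sum_{i\le k}\psi_i$. The $\psi_i$ are bounded, centered and have a density. By the central limit theorem, $|W_k^\perp|\to\infty$ in probability, so $C(W_k)\to0$ in probability.

(a) Given $\psi_1$, the limit is normal with variance $2\{C(0)-C(\psi_1)\}$, which is positive almost surely. Likewise, the limit of $\sqrt n(\hat\tau_{-\{1\}}-\hat\tau_{-\{2\}})$ has no atom at zero. The jackknife variance equals

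$$\frac{n-1}{2n^3}\sum_{i,j}n(\hat\tau_{-\{i\}}-\hat\tau_{-\{j\}})^2.$$

By exchangeability and Markov's inequality, for small $\delta$ at least half the summands exceed $\delta$, with probability close to one.

(b) For fixed $L$, as $k\to\infty$ the vector $(G(W_k),G(W_{2k}),\dots,G(W_{Lk}))$ converges to $L$ independent $N(0,C(0))$ variables, independent of $Z$. The probability that none of these lies in $J-Z$ tends to zero as $L\to\infty$. Apply (3.1) with $N=Lk$.

(c) The point $\bar x$ is interior to $\mathcal X$, and $\psi$ vanishes there with nonsingular Jacobian. So the support of $\psi$ contains a ball of some radius $\rho$ about zero. Fix $u_1,\dots,u_L$ with $|u_l|\le k\rho$. As $N\to\infty$, each $u_l$ is approximated arbitrarily well by $-\sum_{i\in A}\psi_i$ for some $A\subset[N]$ of size $k$. By (3.1) and continuity of $C$, for every $x$,

$$\liminf_n\mathbb P\Big(\max_{|A|\le k}\sqrt n(\hat\tau_{-A}-\tau)>x\Big)\ge\mathbb P\big(Z+\max_lG(u_l)>x\big).$$

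Take the $u_l$ on a grid in $\beta_0^\perp$ with a fixed spacing large enough that all correlations are at most $\varepsilon$. Then $L\asymp k^{p-1}$. By Slepian's inequality, $\max_lG(u_l)\ge\{1-o_p(1)\}\sqrt{2(1-\varepsilon)C(0)\log L}$. Since $\sqrt{1-\varepsilon}>1-\varepsilon$, the claim follows. The other sign is symmetric.

(d) The enlarged model satisfies Assumptions 2.1–2.3 for each $q$. In 2.3(b) the original $\mu_\beta$ can be used, because the new coordinates change the score by at most $\sqrt q$ times the norm of their coefficients. The quantities $V$ and $C(0)$ and the constants in (A.6) do not depend on $q$.

Let $X'$ denote the new covariates and $u'$ the corresponding part of $u$. The variable $u'^\top X'$ has a log-concave density with standard deviation $|u'|/\sqrt3$, so $\omega_s(u)\le KB/|u'|$. The new part of $\psi_i$ is $3\{T_i-e(X_i)\}X_i'/\mathbb E[e(1-e)]$. For $i\ne j$, the distance between these parts tends to infinity in probability as $q\to\infty$. By (A.6), $G(-\psi_1),\dots,G(-\psi_L)$ are asymptotically independent for each $L$. Conclude as in (b).

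(e) The limit in $n$ is $Z+L^{-1}\sum_{k\le L}G(W_k)$. The second term has variance $L^{-2}\sum_{k,k'}\mathbb E\,C(W_k-W_{k'})$, which tends to zero. ∎

### A.3 Proof of Theorem 3.3

The *signed weight vector* $v\in\mathbb R^n$ of a matching equals $1$ on retained treated units, $-w_j$ on retained controls, and $0$ on deleted units. Call the matching *$g$-close* if both quantities in (3.2), computed with its own fitted slope, are at most $g$. In that case $|v|\le K_g\sqrt n$, where $K_g^2=1+\sqrt g$.

*Step 1: nested partitions.* Fix a large integer $B$ and a much larger constant $\Gamma$. Let $\beta\in n^{-1}\mathbb Z^p$ be within $n^{-1/3}$ of $\beta_0$. Let $u_1,\dots,u_{L_0}\in\mathbb Z^p$ have norms at most some fixed $R$, and suppose

$$|u_1^\perp|\ge\Gamma,\qquad|u_l^\perp|\ge\Gamma|u_{l-1}|\quad(l\ge2).\tag{A.8}$$

Let $\rho_0$ be a small fixed power of $1/2$, and let $\rho_l$ be the largest power of $1/2$ not exceeding $1/|u_l|$. A *level-$l$ box* is specified by $\lfloor n\beta^\top x\rfloor$ and by the dyadic cube of side $\rho_l$ containing $x^\perp$. These partitions are nested. Let $\mathcal F_l$ be generated by the treatments and the level-$l$ boxes of all units.

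Let $s_l(x)$ be the integer part of $(n\beta+u_l)^\top x$, evaluated at the center of the level-$l$ box containing $x$. For large $n$, it is within a constant of $(n\beta+u_l)^\top x$ that does not depend on $B$, $\Gamma$ or $R$. Define the seminorm

$$\Lambda_l(v)=\sum_{z\in\mathbb Z}\Big|\sum_iv_i\,1\{z\le s_l(X_i)<z+B\}\Big|.$$

It satisfies $\Lambda_l(v)\le B\sqrt n\,|v|$. A match between $i$ and $j$ contributes at most $2P_{ij}|s_l(X_i)-s_l(X_j)|$ to it. So if $v$ comes from a $g$-close matching whose fitted slope is within $\sqrt p/n$ of $\beta+u_l/n$, then

$$\Lambda_l(v)\le2(g+K)n.\tag{A.9}$$

The right side does not depend on $B$.

**Lemma A.4** (No vector balances many nearby scores)**.** *There is a constant $c_1>0$ with the following property. Given $g$ and $B$, one can choose $\Gamma$ and $L_0$ so that, for each $R$, with probability tending to one,*

$$\max_{l\le L_0}\Lambda_l(v)\ge c_1n\sqrt B$$

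*simultaneously for all $(\beta,u_1,\dots,u_{L_0})$ as above and all $v$ with $|v|\le K_g\sqrt n$ that equal $1$ on every treated unit.*

*Proof.* There are polynomially many choices of $(\beta,u_1,\dots,u_{L_0})$. It suffices to fix one and obtain an exponentially small failure probability.

Call a unit *good* if it is treated and its level-0 box lies inside $\mathcal X$. For small $\rho_0$ this has probability at least $c$. Given $\mathcal F_{l-1}$, the $X_i$ are independent, and each good one has a density within constant factors of uniform on its box. For a good unit,

$$p_{iz}:=\mathbb P\{z\le s_l(X_i)<z+B\mid\mathcal F_{l-1}\}\le\frac{KB}{|u_l^\perp|\rho_{l-1}}\le\frac12,$$

once $\Gamma$ is large. Put $\lambda_z=\sum_{i\text{ good}}p_{iz}$.

Unconditionally, $\lambda_z$ is a sum of independent $[0,1]$ variables. Since the score density is bounded, there is a $K_1$ with $1+\mathbb E\lambda_z\le K_1B$. Thus $\mathbb E\lambda_z^2\le K_1B\,\mathbb E\lambda_z$. Let $H_l=\sum_z\min(\lambda_z,K_1B)$. The inequality $\min(\lambda,y)\ge\lambda-\lambda^2/(4y)$ gives

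$$\mathbb EH_l\ge\tfrac34\sum_z\mathbb E\lambda_z\ge cnB.$$

One record changes $H_l$ by at most $2B$. By bounded differences, the $\mathcal F_{l-1}$-measurable event $\Omega_l=\{H_l\ge cnB/2\}$ fails with exponentially small probability.

Now fix an admissible $v$ that depends only on the treatments, and condition on $\mathcal F_{l-1}$. The number $N_z$ of good units in window $z$ has variance at least $\lambda_z/2$ and fourth central moment at most $\lambda_z+3\lambda_z^2$. It is independent of the other terms in the window sum. By the inequalities of Jensen and Hölder, the expected absolute window sum is at least

$$\tfrac12\,\mathbb E\big[|N_z-\lambda_z|\,\big|\,\mathcal F_{l-1}\big]\ge c\min(\lambda_z,\sqrt{\lambda_z})\ge\frac{c\min(\lambda_z,K_1B)}{\sqrt{K_1B}}.$$

Hence $\mathbb E[\Lambda_l(v)\mid\mathcal F_{l-1}]\ge4c_1n\sqrt B$ on $\Omega_l$, with $c_1$ independent of $g$ and $B$.

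Changing $X_i$ changes $\Lambda_l(v)$ by at most $2B|v_i|$. So on $\Omega_l$,

$$\mathbb P\{\Lambda_l(v)<2c_1n\sqrt B\mid\mathcal F_{l-1}\}\le\exp\{-2c_1^2n/(BK_g^2)\}.$$

Since $\Lambda_l(v)$ is $\mathcal F_l$-measurable, these bounds multiply over $l$. Given the treatments, the probability that every $\Omega_l$ holds and every $\Lambda_l(v)$ is below $2c_1n\sqrt B$ is at most $\exp\{-2c_1^2nL_0/(BK_g^2)\}$.

The admissible vectors have a net of radius $c_1\sqrt{n/B}$ with at most $(1+2K_g\sqrt B/c_1)^n$ elements. For large $L_0$, the union bound over the net is exponentially small. Passing from the net to a general $v$ costs at most $c_1n\sqrt B$. ∎

*Step 2: many separated weight vectors.* Fix $\varepsilon>0$. By (3.2), choose $g$ so that, for each fixed $k$, the matching without $[k]$ fails to be $g$-close with limiting probability at most $\varepsilon$. Choose $B$ with $c_1\sqrt B\ge4(g+K)$, where $K$ is the constant in (A.9). Take $\Gamma$ and $L_0$ from Lemma A.4, and let $L$ be much larger than $L_0$.

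Let $\beta$ be the point of $n^{-1}\mathbb Z^p$ nearest to $\hat\beta$. For $k_1<\dots<k_L$, let $u_l$ be the integer vector nearest to $n(\hat\beta_{-[k_l]}-\beta)$. With probability tending to one, $|u_l-W_{k_l}|\le K$, where $W_k$ is the random walk of Section A.2. If the $k_l$ increase fast enough, (A.8) therefore holds with limiting probability at least $1-\varepsilon$. It then holds along every subsequence as well, and the $u_l$ are bounded by a fixed $R$. By Markov's inequality, at least $L/2$ of these $L$ matchings are $g$-close, with limiting probability at least $1-2\varepsilon$.

Take any $L_0$ of the close matchings, with vectors $v_1,\dots,v_{L_0}$. Let $v$ be $v_1$ with its deleted treated coordinates reset to $1$. By Lemma A.4 and (A.9), some $l$ satisfies

$$B\sqrt n\,|v-v_l|\ge\Lambda_l(v)-\Lambda_l(v_l)\ge c_1n\sqrt B/2.$$

Thus $|v_1-v_l|>2\eta\sqrt n$ for large $n$, where $\eta=c_1/(5\sqrt B)$. No ball of radius $\eta\sqrt n$ contains $L_0$ of the close vectors. So at least $L/(2L_0)$ of them are pairwise $\eta\sqrt n$ apart.

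*Step 3: the outcomes.* Condition on the covariates, the treatments and the auxiliary randomness. For the separated matchings, $\sqrt n\,\hat\tau_{-[k_l]}$ equals a conditional constant plus

$$\pi_1^{-1}n^{-1/2}\sum_iv_{li}\{Y_i-m_{T_i}(X_i)\}+o_p(1).$$

By the fourth-moment bounds and Lyapunov's theorem, the law of this vector is within $o(1)$, in the bounded Lipschitz metric, of that of a centered Gaussian vector $\mathcal N$. The variances of $\mathcal N$ are at most $KK_g^2$. Since $\sigma_0^2$ is bounded below, its pairwise differences have standard deviations at least $c\eta$.

By Sudakov's inequality, the range $\max_l\mathcal N_l-\min_l\mathcal N_l$ has mean at least $c\eta\sqrt{\log(L/2L_0)}$. By the Gaussian Poincaré inequality, its variance is bounded independently of $L$. For large $L$, it therefore exceeds $2a+1$ with probability at least $1-\varepsilon$. The range is a seminorm, so by the inequality of Anderson (1955), adding constants to the coordinates cannot lower this probability.

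The normalized estimates thus have range above $2a$ with limiting probability at least $1-4\varepsilon$. In that case one of them differs from $\sqrt n\,\hat\tau$ by more than $a$. ∎

### A.4 Proof of Proposition 3.4

(a) The training quantities $\sqrt n(\hat\beta-\beta_0)$ and $n(\hat\beta_{-A}-\hat\beta)$ converge jointly to $h'$ and $-\sum_{i\in A}\psi_i$, where $h'$ is an independent copy of $h_\infty$. They are independent of the matching sample. Lemma A.2 holds along every convergent sequence of these quantities, so we may condition on the training sample. This gives (3.1) with $Z=(Z_{\mathbb R}-\gamma^\top h')/\pi_1$.

(b) Condition on $\hat\Theta$ with $|\hat\Theta-\Theta_0|\le Kn^{-1/2}$, and work on the event that both groups have order $n$ units. The control scores have a bounded density on a bounded set, and the treated density is at most a constant multiple of it. Let $D_i$ be the distance from treated unit $i$ to its $M$th nearest control.

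In any finite set of points, draw around each point the open ball with radius half the distance to its $M$th neighbor. No location is covered more than $M$ times. Comparing volumes and using exchangeability gives $\mathbb ED_i^d\le K/n$.

Replacing $\hat\Theta$ by $\Theta$ changes each distance by at most $K\delta_n$. Call $i$ *exposed* if its $(M+1)$th nearest control is within $D_i+2K\delta_n$. Only exposed units can change matches, whatever $\Theta$ is. Take a union bound over the identity of that control, which must fall in a shell of width $2K\delta_n$. For $k\in\{0,1\}$, this gives

$$\mathbb E\big[1\{i\text{ exposed}\}(D_i+n^{-1/2})^k\big]\le Kn\delta_n\,n^{-(d-1+k)/d}.\tag{A.10}$$

Here we used $\delta_n\le n^{-1/2}\le n^{-1/d}$.

The values of $m_0$ at the old and new matches of $i$ differ by at most $K(D_i+n^{-1/2})$. By (A.10) with $k=1$, the regression part of $\hat\tau(\Theta)-\hat\tau(\hat\Theta)$ is $O_p(\delta_n)$, uniformly in $\Theta$. By (A.10) with $k=0$, the weights change by $O_p(n^{3/2}\delta_n)$ in $\ell_1$ norm, also uniformly.

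We bound the largest weight by the cone argument of Stone (1977). Partition $\mathbb R^d\setminus\{0\}$ into finitely many polyhedral cones of angular diameter below $\pi/3$, and center them at the score of control $j$. List the units in each cone by distance from $j$. A treated unit that comes after $M$ controls in its list cannot be matched to $j$. Almost surely, at most $p$ units share the score of $j$, for every $\Theta$ under consideration.

Given the covariates, these lists and the matching are determined by the treatments and by the signs of $O(n^3)$ polynomials of degree at most two in $\Theta$. There are only $n^{O(1)}$ sign patterns (Warren, 1968). By overlap and a union bound, all weights are $O_p(\log n)$, uniformly in $\Theta$.

The squared $\ell_2$ change in the weights is therefore $O_p(n^{3/2}\delta_n\log n)$. Given covariates and treatments, apply Hoeffding's inequality to the outcome residuals for each of the $n^{O(1)}$ matchings. The residual part of the difference is uniformly

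$$O_p\big\{n^{-1}(n^{3/2}\delta_n\log^2n)^{1/2}\big\}=o_p(n^{-1/2}).\qquad∎$$
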